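# A Variable Metric Algorithm with Optimal Smoothed Complexity for Large Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a small random linear perturbation makes every large convex finite sum as easy to minimize as a perfectly conditioned one. The objective is an average of $n$ Lipschitz convex functions on $\mathbb R^d$, plus a known convex penalty and a Gaussian linear term of standard deviation $\sigma$. Neither smoothness nor strong convexity is assumed. A variance-reduced method, which takes its metric from the sublevel sets, reaches accuracy $\varepsilon$ with $\tilde O((n+\mathrm{poly}(d)/\sigma)\log(1/\varepsilon))$ component evaluations. For large sums it needs $O(1+\log(1/\varepsilon)/\log n)$ passes over the data, with no factor depending on the dimension or the conditioning. This number of passes is optimal. When $d=n^{o(1)}$, it is attained for $\sigma\ge n^{-1+\alpha}$, for any fixed $\alpha>0$, and cannot be attained in general for $\sigma\le n^{-1-\alpha}$.

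## 1 Introduction

Empirical risk minimization and stochastic programming lead to problems of the form

$$\min_{x\in\mathbb R^d}\ f_0(x)+\psi(x),\qquad f_0(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are convex and $\psi$ is a known convex penalty. A *query* returns the value and a subgradient of one $f_i$ at one point. A *pass* consists of $n$ queries.

Two families of general methods reach high accuracy. For $L$-smooth components and a $\mu$-strongly convex objective, accelerated variance reduction needs $\tilde O((1+\sqrt{L/(n\mu)})\log(1/\varepsilon))$ passes [3, 16]. Cutting-plane methods need no such assumptions, but take $\tilde O(d\log(1/\varepsilon))$ passes [15, 19].

Lin, Mairal and Harchaoui [17] proposed to reduce the effect of conditioning by wrapping a variable metric around an incremental method. Their algorithm, QNing, is fast in experiments, but its proved complexity is no better than that of the inner method. They identify two obstacles. The second-order regularity required by quasi-Newton theory may fail, and a faster outer loop makes the inner loop more expensive. This leaves a basic question: *can a variable metric make the number of passes independent of conditioning and dimension, with no second-order regularity and with the inner loop fully counted?*

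We answer this question for large sums, in the framework of smoothed analysis [20]. An adversary chooses (1). A vector $v\sim\mathcal N(0,\sigma^2I)$ is then drawn, and the algorithm, which knows $v$, must minimize

$$f_v(x)\triangleq f_0(x)+\psi(x)-\langle v,x\rangle .\tag{2}$$

Suppose that the $f_i$ are $G$-Lipschitz and that the domain of $\psi$ has radius $R$. Our algorithm, called EVR (ellipsoidal variance reduction), solves (2) to accuracy $\varepsilon$ with

$$\tilde O\Big(\big(n+d^{12}(1+G/\sigma)\big)\log(GR/\varepsilon)\Big)$$

expected queries. Here $\tilde O$ hides powers of $\log(nd\log(GR/\varepsilon))$. Three further results complete this bound.

1. When $d^{12}(1+G/\sigma)\le n^{1-\alpha}$, EVR needs $O_\alpha(1+\log(GR/\varepsilon)/\log n)$ passes. At high accuracy this is *optimal*, even for univariate smooth components with condition number 3.
2. The perturbation is necessary. For $d=n^{o(1)}$, its critical size is $Gn^{-1+o(1)}$, roughly *the influence of a single data point*.
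3. When $f_0$ is smooth, as in [17], the dependence on $\sigma$ and $L$ reduces to a logarithmic factor in an additive start-up cost.

The proof rests on a geometric fact. Under a random tilt, the curvature of any convex loss, measured in the metric of a sublevel set, is polynomially bounded at each level with high probability. Formally, if $x^*(v)$ minimizes $f_v$, then

$$\operatorname{tr}\big(\nabla^2f_0(x^*)\,Dx^*(v)\big)=\operatorname{div}_v\big[\nabla f_0(x^*(v))\big],$$

and the divergence of a bounded vector field has a small Gaussian average. Neither Hessian needs to exist, and we need the statement on whole sublevel sets. We obtain it by replacing both matrices with covariances of log-concave measures.

Section 2 reviews earlier work and fixes the setting. Section 3 describes EVR, Section 4 analyzes it, and Section 5 proves the lower bounds. Section 6 discusses what remains open.

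## 2 Related work and preliminaries

### 2.1 Incremental methods and curvature

SVRG [22] linearizes every component at an anchor point and samples the remainders. Its accelerated versions are optimal when the dimension is unrestricted [21]. Hannah et al. [11] showed that $O(1+\log(1/\varepsilon)/\log n)$ passes suffice when $L/\mu\le n^{1-\alpha}$. This is the rate that we extend to general convex components.

Known ways of exploiting curvature need additional structure. They assume linear models [2] or a regular Hessian [7, 24].

### 2.2 Cutting planes and sampling

Applying a cutting-plane method to the full sum costs $\tilde O(nd\log(1/\varepsilon))$ queries. Dong et al. [8] improve on this when each component depends on few coordinates. Clarkson's algorithm [6] alternates passes with small sampled problems, as EVR does, but its number of passes is proportional to $d$.

Our surrogates use sensitivity sampling [14], which also underlies the sparsification of sums of norms [12]. For general convex functions, the sum of the sensitivities can be very large. The tilt is what controls it here.

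### 2.3 Random tilts

Almost every linear perturbation of a convex problem is nondegenerate [9], but such statements are qualitative. Random tilts are also used for privacy [5] and in online learning, where Gaussian integration by parts is a standard tool [1]. Representing a Hessian as the covariance of an exponential family is the principle behind the entropic barrier [4]. We combine these last two ideas. We know of no earlier version of Proposition 2 or Theorem 1.

### 2.4 Setting

Let $n\ge2$. We write $\mathbb B$ for the Euclidean unit ball and $C$ for absolute constants. The $f_i$ are finite and convex on $\mathbb R^d$, and may be queried anywhere. The function $\psi$ is closed and convex, and its domain has nonempty interior and lies in $R\mathbb B$. We count only queries to the $f_i$, and arithmetic is exact.

We work under one of two assumptions, each with an initial level $\tau_0$.

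- **(A)** $f_0$ is $G$-Lipschitz, and $\tau_0=16GR$.
- **(B)** $\nabla f_0$ is $L$-Lipschitz, and $\tau_0=8LR^2$.

Both assumptions concern only the average $f_0$. The optimality gap and the sublevel sets are

$$D(x)\triangleq f_v(x)-f_v^*,\qquad K(\tau)\triangleq\{x: D(x)\le\tau\}.$$

For $\tau>0$, the set $K(\tau)$ is compact and convex with nonempty interior.

We use the following property of the shallow-cut ellipsoid method [10, Section 3.3].

**Fact 1.** *Let $U$ be invertible, and let the boundary of a half-space meet $a+\frac1{2d}U\mathbb B$. Then the intersection of the half-space with $a+U\mathbb B$ lies in an explicit ellipsoid of volume at most $e^{-1/(20d)}\operatorname{vol}(U\mathbb B)$.*

## 3 EVR: a variable metric scheme with variance reduction

EVR maintains an ellipsoid $E_k=x_k+U_k\mathbb B$ that approximates a sublevel set. Each iteration divides the level by a factor $N\in[2,n]$. Given an accuracy $\varepsilon<\tau_0$ and a failure probability $\delta\in(0,1)$, set

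$$\gamma=2d^{3/2},\quad \tau_k=\frac{\tau_0}{N^k},\quad S=\Big\lceil\log_N\frac{\tau_0}{\varepsilon}\Big\rceil,\quad \ell=\log\frac{3n^2dS}{\delta},\quad J=\Big\lceil\frac{\ell}{\log N}\Big\rceil .$$

> **Algorithm 1: EVR**
>
> *Initialization.* Obtain $h$ from $f_v$ by replacing $f_0$ with $f_0(0)$ under (A), or with its linearization at $0$ under (B). Let $E_0$ be the ellipsoid of least volume containing $\{h\le\min h+\tau_0/2\}$.
>
> For $k=0,\dots,S-1$:
>
> 1. Query every component at $x_k$, obtaining subgradients $g_i$. Define
> $$r_i(x)=f_i(x)-f_i(x_k)-\langle g_i,x-x_k\rangle,\qquad r=\tfrac1n\textstyle\sum_i r_i,\qquad q=f_v-r .$$
> 2. Draw independent uniform unit vectors $\xi_1,\dots,\xi_J$, and put $y_j=2N\sqrt d\,U_k\xi_j$. Compute
> $$w_i=\textstyle\sum_{j}\big[r_i(x_k+y_j)+r_i(x_k-y_j)\big],\qquad W=\tfrac1n\sum_i w_i .$$
> 3. Put $M=\lceil 2^{15}\gamma N^2d\,\ell\,W/\tau_k\rceil$. If $M\ge n$, set $\tilde r=r$. If $M=0$, set $\tilde r=0$. Otherwise, draw independent indices $i_1,\dots,i_M$ with probabilities $w_i/(nW)$, and set
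> $$\tilde r=\frac1M\sum_{m=1}^M\frac{W}{w_{i_m}}\,r_{i_m}.$$
> 4. Let $h=q+\tilde r$ on $E_k$ and $h=+\infty$ elsewhere. Set $E_{k+1}=\mathsf{Round}(h,E_k,\tau_{k+1})$.
>
> *Output* $x_S$.

> **Algorithm 2: $\mathsf{Round}(h,E,\theta)$**
>
> Put $T=\lceil21d^2\log(10N\gamma)\rceil$.
>
> 1. Starting from $E$, evaluate $h$ at the center of the current ellipsoid and cut there, $T$ times. Let $b$ be $\theta/4$ plus the smallest value seen.
> 2. Restart from $E$, and repeat at most $T$ times: evaluate $h$ at the $2d$ points $a\pm U^{(j)}/(2d)$, where $a+U\mathbb B$ is the current ellipsoid and the $U^{(j)}$ are the columns of $U$. If all values are at most $b$, stop. Otherwise, cut at a point whose value exceeds $b$.
>
> *Output* the current ellipsoid.

**Outer loop: the metric.** The algorithm is designed to preserve the invariant

$$K(\tau_k/10)\subseteq E_k\qquad\text{and}\qquad x_k+\gamma^{-1}U_k\mathbb B\subseteq K(\tau_k).\tag{$I_k$}$$

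The matrix $U_kU_k^\top/\tau_k$ plays the role of an inverse Hessian. The weight $w_i$ is a sum of second differences, and measures the curvature of $f_i$ in this metric.

**Inner loop: the surrogate.** The function $q$ is $\psi$ plus a known affine function. One evaluation of $h$ therefore costs at most $\min(M,n)$ queries.

**Cuts.** To cut at $p$ means to apply Fact 1 to a half-space that contains $\{h<h(p)\}$ and has $p$ on its boundary. This needs no further query. Indeed, linearizing $\tilde r$ at $p$ gives a known convex minorant $h_p$ of $h$ with $h_p(p)=h(p)$, and it suffices to separate $p$ from $\{h_p<h(p)\}$. The same applies when $h(p)=+\infty$.

## 4 Convergence and complexity analysis

Sections 4.1 and 4.2 prove correctness for every fixed $v$. The randomness of $v$ enters in Section 4.3, and is used in Sections 4.4 and 4.5 to bound the cost.

### 4.1 Properties of the surrogate

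In this subsection we condition on the past and drop the index $k$ from $U_k$, $E_k$ and $\tau_k$. The first lemma shows that a few probes bound all the remainders at once.

**Lemma 1 (Validity of the weights).** *With probability at least $1-ne^{-\ell}$, we have $0\le r_i\le w_i$ on $x_k+2U\mathbb B$ for every $i$.*

*Proof.* The function $\varphi(z)=r_i(x_k+Uz)$ is convex and nonnegative. Let $\bar z$ maximize it on $2\mathbb B$, and let $g\in\partial\varphi(\bar z)$. Whenever $\langle g,z\rangle\ge2\|g\|$,

$$\varphi(z)\ge\varphi(\bar z)+\langle g,z-\bar z\rangle\ge\varphi(\bar z).$$

Hence $w_i\ge\varphi(\bar z)$ as soon as $|\langle g,\xi_j\rangle|\ge\|g\|/(N\sqrt d)$ for some $j$.

A coordinate of a uniform unit vector lies in $(-s,s)$ with probability at most $s\sqrt d$. So all $J$ probes fail with probability at most $N^{-J}\le e^{-\ell}$. A union bound over $i$ concludes. ∎

Next, a central anchor has a small average remainder at near-optimal points. This replaces the smoothness inequality used to analyze SVRG.

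**Lemma 2 (Size of the remainder).** *Under $(I_k)$, we have $r\le D+\gamma\tau$ on $E\cap\operatorname{dom}\psi$.*

*Proof.* For $x\in E$, the point $x'=x_k-(x-x_k)/\gamma$ lies in $K(\tau)$. The function $q$ is convex, $q\le f_v$, and $q(x_k)=f_v(x_k)\ge f_v^*$. Since $x_k=(x+\gamma x')/(1+\gamma)$,

$$q(x)\ge(1+\gamma)q(x_k)-\gamma q(x')\ge f_v^*-\gamma\tau .$$

The claim follows from $r=f_v-q$. ∎

**Lemma 3 (Accuracy of the surrogate).** *Under $(I_k)$, with probability at least $1-\delta/(nS)$,*

$$|h-f_v|\le\frac{D+\tau_{k+1}}{16}\quad\text{on }E\cap\operatorname{dom}\psi.\tag{3}$$

*Proof.* Assume the event of Lemma 1. If $M\ge n$ or $M=0$, then $\tilde r=r$ on $E$. Otherwise, put $\eta=1/(32\gamma N)$.

At a fixed $x\in E$, the value $\tilde r(x)$ averages $M$ independent variables in $[0,W]$ with mean $r(x)$. Bernstein's inequality gives

$$\mathbb P\Big(|\tilde r(x)-r(x)|>\tfrac\eta2\big(r(x)+\gamma\tau\big)\Big)\le2\exp\Big(-\frac{M\eta^2\gamma\tau}{10W}\Big)\le2e^{-3d\ell}.$$

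In the coordinates $z=U^{-1}(x-x_k)$, each $r_i$ is convex with values in $[0,w_i]$ on $2\mathbb B$, so it is $w_i$-Lipschitz on $\mathbb B$. Thus $r$ and $\tilde r$ are $W$-Lipschitz there.

Take a net of $\mathbb B$ with mesh $\zeta=\min\{1,\eta\gamma\tau/(6W)\}$. Because $576NW/\tau\le M<n$, it can be chosen with at most $(3/\zeta)^d\le(3n)^d\le e^{d\ell}$ points. The deviation bound then holds on the whole net with probability at least $1-2e^{-\ell}$. In that case, everywhere on $E$,

$$|\tilde r-r|\le\tfrac\eta2(r+\gamma\tau)+3W\zeta\le\eta(r+\gamma\tau).$$

By Lemma 2, the right-hand side is at most $\eta D+2\eta\gamma\tau$, which gives (3). The total failure probability is at most $(n+2)e^{-\ell}\le\delta/(nS)$. ∎

### 4.2 Convergence analysis of the outer loop

**Proposition 1 (Convergence for every tilt).** *For every $v$, with probability at least $1-\delta/n$, the invariant $(I_k)$ holds for all $k\le S$. In particular, $D(x_S)\le\varepsilon$.*

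*Proof.* Suppose that $(I_k)$ and (3) hold, and put $\theta=\tau_{k+1}$. Then $|\min h-f_v^*|\le\theta/16$.

If $D(x)\le\theta/10$, then $x\in E_k$ and $h(x)-\min h\le37\theta/160$. Conversely, if $h(x)\le\min h+\theta/2$, then $15D(x)\le10\theta$. Therefore

$$K(\theta/10)\subseteq\{h\le\min h+\theta/4\},\qquad\{h\le\min h+\theta/2\}\subseteq K(\theta).\tag{4}$$

Contracting $K(\tau_k)$ toward a minimizer by the factor $1/(10N)$ gives a subset of $K(\theta/10)$. By $(I_k)$,

$$\operatorname{vol}K(\theta/10)\ge(10N\gamma)^{-d}\operatorname{vol}E_k>e^{-T/(20d)}\operatorname{vol}E_k.\tag{5}$$

By Fact 1 and (5), the first phase of $\mathsf{Round}$ discards some point $z\in K(\theta/10)$. The cut that discards it is made at a point $p$ with $h(p)\le h(z)$. Hence $\theta/4\le b-\min h\le\theta/2$, and (4) gives

$$K(\theta/10)\subseteq\{h\le b\}\subseteq K(\theta).$$

The second phase keeps $\{h\le b\}$ inside its ellipsoid. By (5), it stops before making $T$ cuts. The $2d$ test points then lie in $K(\theta)$, and their convex hull contains $a+\gamma^{-1}U\mathbb B$. This proves $(I_{k+1})$.

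At initialization, $|h-f_v|\le\tau_0/16$ on $\operatorname{dom}\psi$, so (4) holds with $\theta=\tau_0$. By John's theorem, shrinking $E_0$ about its center by the factor $d\le\gamma$ puts it inside $\{h\le\min h+\tau_0/2\}$. This gives $(I_0)$. Lemma 3 and a union bound over the iterations finish the proof. ∎

### 4.3 Curvature of the loss around the sublevel sets

The sample size is proportional to $W/\tau_k$. The probes lie far outside $K(\tau_k)$, so this ratio can be huge for a particular $v$. We now show that this is unlikely. For $t\ge1$, define

$$\Omega(\tau,t)\triangleq\sup\big\{f_0(x+y)+f_0(x-y)-2f_0(x)\ :\ x\in K(\tau),\ y\in t\,(K(\tau)-K(\tau))\big\}.$$

**Proposition 2 (Conditioning under a random tilt).** *Let $v\sim\mathcal N(0,\sigma^2I)$, $\tau>0$ and $s,t\ge1$. Then*

$$\mathbb P\big(\Omega(\tau,t)>s\tau\big)\le\frac{C\,d^2t^2\,\Gamma}{s}.$$

*Under (A), one may take $\Gamma=2\sqrt d\,G/\sigma$. Under (B), one may take $\Gamma=4d$, provided that $Ls\tau\le\sigma^2$.*

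For an unconstrained quadratic, $\Omega$ is of order $t^2\tau$. The proposition recovers this behavior for every convex loss, up to a factor that does not depend on the level.

The proof needs two lemmas. The first is a variant of the classical bound on the radius of an isotropic convex body [13].

**Lemma 4 (Sublevel sets and covariance).** *Let $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be convex, with $0<\int e^{-V}<\infty$. Let $c$ and $\Sigma$ be the mean and covariance of the density proportional to $e^{-V}$. If $V(x)\le\inf V+H$, then*

$$|\langle y,x-c\rangle|\le2(d+H+1)\sqrt{y^\top\Sigma y}\qquad\text{for all }y .$$

*Proof.* Let $Z$ have this density. Put $\eta=1/(d+H+1)$ and $Y=(1-\eta)Z+\eta x$. By convexity, $V((1-\eta)z+\eta x)\le V(z)+\eta H$ for every $z$. So the density of $Y$ is at most $(1-\eta)^{-d}e^{\eta H}\le e$ times that of $Z$. Consequently,

$$\eta^2\langle y,x-c\rangle^2=\big(\mathbb E\langle y,Y-c\rangle\big)^2\le\mathbb E\langle y,Y-c\rangle^2\le e\,y^\top\Sigma y.\qquad∎$$

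The second lemma provides a substitute for the Hessian of a nonsmooth function. Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and suppose that the domain of its conjugate $\phi^*$ has nonempty interior. For $\lambda>0$, let $m(x)$ and $P(x)$ be the mean and covariance of the density proportional to

$$u\mapsto\exp\big((\langle x,u\rangle-\phi^*(u))/\lambda\big).\tag{6}$$

Since $\phi$ is finite, $\phi^*$ grows superlinearly. Hence $m$ is well defined and smooth, with Jacobian $P/\lambda$.

**Lemma 5 (Flatness on a dual ellipsoid).** *If $y^\top P(x)y\le\lambda^2/16$ and $u_0\in\partial\phi(x)$, then*

$$0\le\phi(x+y)-\phi(x)-\langle u_0,y\rangle\le4d\lambda .$$

*Proof.* Take $u_1\in\partial\phi(x+y)$ and put $\omega=\langle u_1-u_0,y\rangle$. By convexity, the middle expression lies in $[0,\omega]$.

The function $V(u)=(\phi^*(u)-\langle x,u\rangle)/\lambda$ is minimized at $u_0$, and

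$$V(u_1)-V(u_0)=\frac{\phi(x)-\phi(x+y)+\langle u_1,y\rangle}{\lambda}\le\frac\omega\lambda .$$

Applying Lemma 4 to $u_0$ and to $u_1$ gives

$$\omega\le2\Big(2d+2+\frac\omega\lambda\Big)\frac\lambda4=(d+1)\lambda+\frac\omega2 .$$

Thus $\omega\le2(d+1)\lambda\le4d\lambda$. ∎

*Proof of Proposition 2.* Under (A), let $\phi=f_0+G\|\cdot\|$. Under (B), let $\phi=f_0+\frac\nu2\|\cdot\|^2$ with $\nu=\min\{L,\sigma/R\}$. In both cases the domain of $\phi^*$ has nonempty interior. Define $m$ and $P$ by (6) with $\lambda=s\tau/(8d)$. These maps do not depend on $v$.

*Step 1: reduction to a trace.* Let $Z$ have density proportional to $\exp(-d f_v/\tau)$, with mean $c(v)$ and covariance $\Sigma(v)$. The map $c$ is smooth, with Jacobian $(d/\tau)\Sigma$. Lemma 4 with $H=d$ gives

$$K(\tau)\subseteq c+6d\,\Sigma^{1/2}\mathbb B .$$

All the points $x$ and $x\pm y$ in the definition of $\Omega$ therefore lie in $c+\rho\,\Sigma^{1/2}\mathbb B$, where $\rho=18dt$.

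Suppose that $\rho^2\operatorname{tr}(P(c)\Sigma)\le\lambda^2/16$. By Lemma 5, on this ellipsoid $\phi$ exceeds an affine function by an amount in $[0,4d\lambda]$. Its second differences there are at most $8d\lambda=s\tau$. So are those of $f_0$, because $\phi-f_0$ is convex. Markov's inequality gives

$$\mathbb P(\Omega>s\tau)\le\frac{16\rho^2}{\lambda^2}\,\mathbb E\operatorname{tr}\big(P(c(v))\,\Sigma(v)\big).\tag{7}$$

*Step 2: the trace is a divergence.* Let $X(v)=m(c(v))$. Since $c(v)\in R\mathbb B$ and $\Sigma(v)\preceq R^2I$, this field and its Jacobian are bounded. The chain rule and Gaussian integration by parts give

$$\frac{d}{\lambda\tau}\,\mathbb E\operatorname{tr}\big(P(c(v))\,\Sigma(v)\big)=\mathbb E\operatorname{div}X(v)=\frac{\mathbb E\langle X(v),v\rangle}{\sigma^2}.\tag{8}$$

If this quantity is at most $\Gamma$, then the right-hand side of (7) is at most $128\rho^2\Gamma/s$, as required.

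*Step 3: case (A).* The domain of $\phi^*$ lies in $2G\mathbb B$, so $\|X\|\le2G$. Since $\mathbb E\|v\|\le\sigma\sqrt d$, the quantity (8) is at most $2\sqrt d\,G/\sigma$.

*Step 4: case (B).* We compare $X$ with the field $g(v)=\mathbb E_Z\nabla f_0(Z)$.

Among all densities, that of $Z$ minimizes the expectation of $f_v$ minus $\tau/d$ times the entropy. Replace $Z$ by $Z_\eta=Z+\eta(c-Z)$. This preserves the mean, does not increase $\mathbb E\psi$, and changes the entropy by $d\log(1-\eta)$. Hence

$$0\le\mathbb E_Zf_0(Z_\eta)-\mathbb E_Zf_0(Z)-\tau\log(1-\eta).$$

Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\mathbb E_Z\langle\nabla f_0(Z),Z-c\rangle\le\tau$. It follows that

$$\operatorname{div}g=\frac d\tau\,\mathbb E_Z\langle\nabla f_0(Z),Z-c\rangle\le d .$$

Cocoercivity of $\nabla f_0$ also gives

$$\|g-\nabla f_0(c)\|^2\le L\,\mathbb E_Z\langle\nabla f_0(Z)-\nabla f_0(c),Z-c\rangle\le L\tau .$$

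Now consider the density (6) at $x=c$. Its potential $V$ is differentiable and $1/(2L\lambda)$-strongly convex, with minimizer $u_0=\nabla\phi(c)$. Integration by parts gives $\mathbb E\langle\nabla V(u),u-u_0\rangle=d$ under this density. Therefore $\|X-\nabla\phi(c)\|^2\le2Ld\lambda=Ls\tau/4$.

Combining these bounds with $Ls\tau\le\sigma^2$,

$$\|X-g\|\le\tfrac12\sqrt{Ls\tau}+\nu R+\sqrt{L\tau}\le\tfrac52\sigma .$$

The field $g$ and its Jacobian are bounded, so integration by parts applies to it too. The quantity (8) is thus at most $\mathbb E\operatorname{div}g+\frac52\sqrt d\le4d$. ∎

### 4.4 Complexity analysis of the inner loop

The ellipsoids depend on $v$ in a complicated way. This causes no difficulty, because $\Omega$ bounds the curvature for every ellipsoid that satisfies the invariant.

**Proposition 3 (Expected cost of one call to $\mathsf{Round}$).** *Assume (A), or assume (B) and $\tau_k\le\sigma^2/(nL)$. Then step 4 of iteration $k$ makes at most $CN^4d^{23/2}\ell^4(1+\Gamma)$ queries in expectation.*

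*Proof.* Put $t=2N\sqrt d\,\gamma=4Nd^2$. Under $(I_k)$, we have $x_k\in K(\tau_k)$ and $y_j\in t(K(\tau_k)-K(\tau_k))$. Hence $W\le J\,\Omega(\tau_k,t)$, and

$$\min(M,n)\le1+CN^2d^{5/2}\ell^2\,\min\{\Omega(\tau_k,t)/\tau_k,\ n\}.$$

Integrating the tail bound of Proposition 2 over $1\le s\le n$ gives

$$\mathbb E\min\{\Omega(\tau_k,t)/\tau_k,\ n\}\le1+CN^2d^6\,\Gamma\log n .$$

The event that $(I_k)$ fails has probability at most $\delta/n$, so it adds at most $1$ to $\mathbb E\min(M,n)$. Finally, $\mathsf{Round}$ always evaluates $h$ at most $(2d+1)T\le Cd^3\ell$ times. ∎

### 4.5 Global complexity of EVR

**Theorem 1 (Smoothed global complexity).** *For every $v$, EVR returns a point with $f_v(x_S)-f_v^*\le\varepsilon$ with probability at least $1-\delta$. For $v\sim\mathcal N(0,\sigma^2I)$, its expected number of queries is at most*

- *under (A):*
$$CS\Big(\frac{n\ell}{\log N}+N^4d^{12}\ell^4\Big(1+\frac G\sigma\Big)\Big);$$
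- *under (B):*
$$CS\Big(\frac{n\ell}{\log N}+N^4d^{13}\ell^4\Big)+Cnd^3\ell\,\log\Big(2+\frac{nLR}{\sigma}\Big).$$

*Proof.* Correctness is Proposition 1. Initialization takes one pass. Steps 1 and 2 take $2J+1\le C\ell/\log N$ passes per iteration, and Proposition 3 bounds the cost of step 4.

Under (B), Proposition 3 does not cover the iterations with $\tau_k>\sigma^2/(nL)$. There are at most $C\log(2+nLR/\sigma)$ of them, and in each one step 4 makes at most $Cnd^3\ell$ queries. ∎

The algorithm does not use $\sigma$. A nonzero mean of $v$ can be absorbed into $\psi$.

**Choice of $N$.** Taking $N=2$ gives the bound announced in the introduction. For large sums, a larger $N$ is better.

**Corollary 1 (Number of passes).** *Assume (A), fix $\alpha\in(0,1)$, and suppose that $d^{12}(1+G/\sigma)\le n^{1-\alpha}$ and $2^{-n}\le\varepsilon/(GR)\le1$. Then EVR reaches accuracy $\varepsilon$ with probability at least $1-1/n$, and its expected number of passes is*

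$$O_\alpha\Big(1+\frac{\log(GR/\varepsilon)}{\log n}\Big).$$

*Proof.* Take $N=\max\{2,n^{\alpha/5}\}$ and $\delta=1/n$. Then $\ell=O(\log n)$, and each iteration costs $O_\alpha(n)$ expected queries. ∎

**Example 1.** Let the $f_i$ be arbitrary 1-Lipschitz convex functions, such as the normalized recourse costs of $n$ scenarios, and let $R=1$. Independent $\mathcal N(0,\sigma_0^2I)$ noise in their linear parts produces a tilt with $\sigma=\sigma_0/\sqrt n$. If $\sigma_0\ge n^{-1/5}$ and $d\le n^{1/50}$, then accuracy $n^{-100}$ costs $O(1)$ passes. The cutting-plane bound is $O(d\log n)$ passes.

## 5 Lower bounds

The results below hold for all randomized algorithms. In each proof we fix the coins of the algorithm and treat its output as one additional query point.

### 5.1 Optimality of the number of passes

The bound in [11] concerns worst-case instances. Here the hard distribution must be chosen before the tilt.

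**Proposition 4 (Lower bound for every tilt).** *Let $1\le S\le n$, and let $\psi$ be the indicator of $[-1,1]$. There is a distribution on 3-Lipschitz convex components, with $1\le f_i''\le3$ almost everywhere on $[-1,1]$, that has the following property. For every $|v|\le1$, an algorithm making fewer than $nS$ queries reaches accuracy $n^{-14(S+1)}$ with probability at most $96/n$.*

*Proof.* Let $B$ be the quadratic B-spline supported on $[0,3]$. Its derivative equals $u$, $3-2u$ and $u-3$ on the three unit intervals. Its integer translates satisfy

$$\sum_m|B''(u-m)|=4\ \text{ a.e.},\qquad\sum_m|B'(u-m)|\le2,\qquad\max_m|B'(u-m)|\ge\tfrac12 .$$

Put $\rho_j=n^{-7j}$, and draw independent coefficients $\theta_{ijm}$ uniformly from $[-1,1]$. On $[-1,1]$, set

$$f_i(x)=x^2+\frac1{4n}\sum_{j=1}^S\sum_{m\in\mathbb Z}\theta_{ijm}\,\rho_j^2\,B(x/\rho_j-m).$$

Extend $f_i$ by its tangent lines, so that a query outside the interval is equivalent to one at an endpoint. On the interval, $1\le f_i''\le3$ and $|f_i'(x)-2x|<1$. The minimizer $x^*$ is therefore interior, and $f_0'(x^*)=v$.

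Call a query point $x$ *lucky for $(i,j)$* if $|x-x^*|\le4\rho_{j+1}$ although $f_i$ has not previously been queried within $3\rho_j$ of $x$.

Suppose that the second condition holds, and choose $m$ with $|B'(x/\rho_j-m)|\ge1/2$. No earlier answer depends on $\theta_{ijm}$. Given these answers and all other coefficients, it is therefore still uniform. The value $f_0'(x)$ is affine in $\theta_{ijm}$, with slope at least $\rho_j/(8n^2)$ in absolute value. Being lucky requires $|f_0'(x)-v|\le12\rho_{j+1}$, which has conditional probability at most $96n^{-5}$.

There are at most $nS\cdot n\cdot S\le n^4$ choices of a query and a pair $(i,j)$. So with probability at least $1-96/n$, no point is lucky.

Assume this, and suppose that the output has the required accuracy. By strong convexity, it lies within $4\rho_{S+1}$ of $x^*$. For each $j\le S$, consider the first point within $4\rho_{j+1}$ of $x^*$. It is not lucky, so every component was queried earlier in the region $4\rho_{j+1}<|x-x^*|\le4\rho_j$. These $S$ regions are disjoint, so at least $nS$ queries were made, a contradiction. ∎

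The construction extends to any dimension by letting the components depend only on the first coordinate, on the domain $[-1,1]\times\mathbb B^{d-1}$. For $\sigma\le1/2$, we have $|v_1|\le1$ with probability at least $0.95$. Markov's inequality then turns Proposition 4 into a bound on expected cost. Thus Corollary 1 is optimal up to a constant factor for $2^{-n}\le\varepsilon\le n^{-28}$.

### 5.2 The critical size of the perturbation

The next construction uses a chain of hidden directions, following Nemirovski [18]. Its links are distributed among the components, as in [23].

**Proposition 5 (Smaller tilts do not suffice).** *Put $\beta=16\sqrt{\log(nd)/d}$ and $m=\lfloor\beta^{-2/3}/2\rfloor$, and suppose that $m\ge1$. Let $\psi$ be the indicator of $\mathbb B$. There is a distribution on 2-Lipschitz convex components with the following property. For every $\|v\|\le1/(4nd)$, an algorithm making at most $nm/40$ queries reaches accuracy $1/(4nd)$ with probability at most $1/5$.*

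*Proof.* Draw $u_1,\dots,u_m$ uniformly from $\{\pm d^{-1/2}\}^d$ and $i_1,\dots,i_m$ uniformly from $\{1,\dots,n\}$, all independently. Define

$$h_1(x)=(m+1)\beta-\langle u_1,x\rangle,\qquad h_j(x)=\langle u_{j-1}-u_j,x\rangle-\beta\quad(2\le j\le m),$$

$$f_i(x)=\max\Big\{0,\ \|x\|-1,\ \max_{j:\,i_j=i}h_j(x)\Big\}.$$

The oracle returns the gradient of the first active piece.

Consider a simulated oracle with a counter $p$, initially $0$. On a query to component $i$, it increases $p$ by one if $p<m$ and $i=i_{p+1}$. It then answers as if only the links $h_1,\dots,h_p$ were present.

A point $x$ chosen while the counter equals $p$ is independent of $u_{p+1},\dots,u_m$. By Hoeffding's inequality, each of the bounds

$$|\langle u_j,x\rangle|\le\tfrac\beta4\|x\|\quad(j>p),\qquad|\langle u_j,u_{j'}\rangle|\le\tfrac\beta4\quad(j\ne j')\tag{9}$$

fails with probability at most $2(nd)^{-8}$. So they all hold throughout the run with probability at least $9/10$.

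On this event, every $j\ge p+2$ satisfies

$$h_j(x)\le\tfrac\beta2\|x\|-\beta<\max\{0,\|x\|-1\}.$$

The link $h_{p+1}$ is included whenever its component is queried. The simulated and true oracles therefore agree.

When the counter reaches $p$, the index $i_{p+1}$ is still uniform. It is hit within the next $n/20$ queries with probability at most $1/20$. Reaching $m$ within $nm/40$ queries requires at least $m/2$ such quick hits. By Markov's inequality, this has probability at most $1/10$.

Suppose that (9) holds and that the counter stays below $m$. An output $x\in\mathbb B$ then satisfies $\sum_jh_j(x)=2\beta-\langle u_m,x\rangle\ge\beta$. Hence $f_0(x)\ge\beta/(mn)\ge1/(nd)$.

On the other hand, by (9) the Gram matrix of the $u_j$ has least eigenvalue at least $1/2$. So there is a point $z$ with $\langle u_j,z\rangle=(m+2-j)\beta$ for all $j$ and $\|z\|^2\le2m(m+1)^2\beta^2\le1$. It satisfies $f_0(z)=0$. Thus

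$$f_v(x)-f_v(z)\ge\frac1{nd}-2\|v\|\ge\frac1{2nd}.\qquad∎$$

If $\sigma\le1/(40nd^{3/2})$, the condition on $v$ holds with probability at least $0.99$. Now let $d=n^{o(1)}$ with $d/\log n\to\infty$, and take $\varepsilon=n^{-2}$. For every fixed $\alpha>0$:

- $O(1)$ passes suffice when $\sigma\ge n^{-1+\alpha}$;
- $\Omega((d/\log n)^{1/3})$ passes are necessary when $\sigma\le n^{-1-\alpha}$.

## 6 Discussions and concluding remarks

### 6.1 Dependence on the dimension

The optimality claims concern sums that are large compared with the dimension. We have not optimized the exponent 12, and EVR is not proposed as a practical solver. Much of the exponent comes from ellipsoidal rounding and from approximating the objective uniformly. The best additive term remains open. Identity (8) suggests that it may be as small as $d+\sqrt d\,G/\sigma$, up to logarithms.

### 6.2 Other perturbations

Under (A), the Gaussian law is used only to bound the average divergence in (8). For a tilt with any density $\pi\in W^{1,1}(\mathbb R^d)$, the same proof gives Proposition 2 with $\Gamma=2G\int\|\nabla\pi\|$. This covers the densities proportional to $e^{-\|v\|/\sigma}$ used in private empirical risk minimization [5].

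### 6.3 Concluding remarks

The analysis of QNing [17] leaves open whether a variable metric can provably accelerate incremental methods once the inner work is counted. For large sums, it can remove the dependence on conditioning altogether, after a perturbation only slightly larger than one data point. Our metric comes from sublevel sets, and we prove nothing about L-BFGS. Whether secant updates can exploit the same geometry is a natural next question.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[2] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

[3] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

[4] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

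[5] K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *J. Mach. Learn. Res.*, 2011.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[7] M. Dereziński. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

[9] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 2011.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

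[12] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. *FOCS*, 2023.

[13] R. Kannan, L. Lovász, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*, 1995.

[14] M. Langberg and L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[15] Y. T. Lee, A. Sidford, and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[16] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

[17] H. Lin, J. Mairal, and Z. Harchaoui. An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration. *SIAM J. Optim.*, 2019. arXiv:1610.00960.

[18] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[19] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

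[20] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[22] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

[23] G. Xie, L. Luo, and Z. Zhang. A general analysis framework of lower complexity bounds for finite-sum optimization. arXiv:1908.08394, 2019.

[24] X. Zhang, L. Chen, Z. Li, and J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.
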